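\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,booktabs,float,url}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\bits}{\{\pm1\}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\mono}{\mathrm{mono}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\poly}{poly}

\title{Agnostic proper learning of monotone functions:\\
an edge penalty and one greedy matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of a theorem of Lange and Vasilyan:
from uniform examples labeled by an arbitrary $f:\bits^n\to\bits$, one can find
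in time $2^{\tilde O(\sqrt n/\eps)}$ a monotone hypothesis whose error is within
$\eps$ of the best possible.

The original proof uses the ellipsoid method, a separation oracle built from
weighted matchings, a real-valued poset-sorting algorithm, and Ghaffari's local
algorithm for maximal independent set. We replace all four by
\begin{itemize}
\item[a)] stochastic gradient descent on one explicit loss, the prediction error
plus a penalty for decreasing along edges of the cube, and
\item[b)] one greedy matching, computed by a short recursion whose average cost
we bound directly.
\end{itemize}
\end{abstract}

\section{Introduction}

Monotone Boolean functions are a standard test case for both learning theory and
property testing. Suppose that we see independent uniform points of $\bits^n$,
labeled by an arbitrary function $f:\bits^n\to\bits$. Let $\opt$ be the least
fraction of points on which a monotone function disagrees with $f$. We consider
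two tasks.
\begin{enumerate}
\item \textbf{Distance estimation:} compute $\opt$ to within $\eps$.
\item \textbf{Agnostic proper learning:} output a \emph{monotone} function that
disagrees with $f$ on at most an $\opt+\eps$ fraction of points.
\end{enumerate}
Lange and Vasilyan \cite{LV23} solved both in time $2^{\tilde O(\sqrt n/\eps)}$,
close to the $2^{\tilde\Omega(\sqrt n)}$ lower bound for learning \cite{BCO15}.
This paper gives a simpler algorithm and proof. We assume only Parseval's identity
and the inequalities of Cauchy--Schwarz, Markov, Chebyshev and Hoeffding.

\subsection{Previous work}

Polynomial regression reaches error $\opt+\eps$ in time
$2^{\tilde O(\sqrt n/\eps)}$ \cite{BT96,KKMS08,FKV20}, but its hypothesis need not
be monotone. Lange, Rubinfeld and Vasilyan \cite{LRV22} made the hypothesis
monotone, with error $3\,\opt+\eps$. They sort its labels along a sequence of
maximal matchings, each computed by Ghaffari's local algorithm \cite{Gha22}.

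To remove the factor $3$, \cite{LV23} constrains the regression polynomial to be
close to monotone in $\ell_1$, and extends the sorting algorithm to real labels.
To our knowledge this has remained the only proof.
Table~\ref{tbl} compares it with ours.

\begin{table}[H]
\centering\small
\begin{tabular}{p{3.3cm}p{6.4cm}p{5.2cm}}
\toprule
Step & \cite{LV23} & This paper\\
\midrule
Certify closeness to monotone &
Local weighted matching, and its duality with $\ell_1$ distance &
Sum over cube edges (Fact~\ref{fact:edges})\\
\midrule
Find the polynomial &
Ellipsoid method, sampled separation oracle, uniform convergence, search over $\opt$ &
Unconstrained gradient descent (Lemma~\ref{lem:sgd})\\
\midrule
Correct it &
The poset sorting of \cite{LRV22}, repeated for each bit of a real label &
Delete one matching and close upward (Section~\ref{sec:corrector})\\
\midrule
Match locally &
The theorem of \cite{Gha22}, as a black box &
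A recursion analyzed in full (Section~\ref{sec:matching})\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tbl}
\end{table}

\subsection{Main results}

We prove the main theorem of \cite{LV23} and its corollary with the guarantees
stated there. A \emph{succinct representation} of a function is a deterministic
program for it whose size and worst-case running time are
$2^{\tilde O(\sqrt n/\eps)}$.

\begin{theorem}[Agnostic proper learning]\label{thm:main}
Given $\eps\in(0,1)$ and uniform examples labeled by any $f:\bits^n\to\bits$, one
can compute in time $2^{\tilde O(\sqrt n/\eps)}$ a succinct representation of a
monotone $g:\bits^n\to\bits$ such that $\dist(f,g)\le\opt+12\eps$ with probability
at least $1-2^{-n}$.
\end{theorem}

\begin{corollary}[Distance estimation]\label{cor:dist}
In the same time one can compute a number that lies in $[\opt,\opt+12\eps]$ with
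probability at least $1-2^{-n}$.
\end{corollary}

The proof also covers randomized labels (Appendix~\ref{app:labels}). The corrector
of \cite{LV23} for real-valued functions on general posets is a separate result,
which we neither use nor reprove. All we need is the following weak form of the
Boolean corrector of \cite{LRV22}, which we prove from scratch.

\begin{theorem}[Local correction]\label{thm:corrector}
There is an algorithm that, given a random seed $\sigma$ and query access to
$h:\bits^n\to\bits$, evaluates a function $g_\sigma:\bits^n\to\bits$ at any
requested point. The seed length and worst-case running time are
$2^{\tilde O(\sqrt n/\eps)}$. The function $g_\sigma$ is monotone for every
$\sigma$, and
\[
\E_\sigma\dist(h,g_\sigma)\le 2\dist(h,\mono)+3\eps .
\]
\end{theorem}

\subsection{Our techniques: paying for the correction in advance}

\subsubsection{Description of our approach}

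Correcting a hypothesis costs twice its distance to monotonicity, so we put an
upper bound on this cost into the loss. The analysis of the edge tester
\cite{GGLRS00} supplies a convex one: the total decrease along edges of the cube.
This penalty can magnify an approximation error by a factor of $n$, which turns out
to be harmless. Adding noise to a monotone function keeps it \emph{exactly}
monotone and makes its Fourier tail decay exponentially. The factor $n$ therefore
costs only a logarithm in the degree.\footnote{Our degree is
$O(\frac{\sqrt n}{\eps}\log\frac n\eps)$, against
$O(\frac{\sqrt n}{\eps}\log\frac1\eps)$ in \cite{LV23}. The $\tilde O$ in
Theorem~\ref{thm:main} absorbs the difference.}
A random threshold does not increase the expected loss. We can thus round first, and
only a Boolean function has to be corrected.

\subsubsection{Local computation and succinct representations}

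The corrector deletes a maximal matching of violated pairs and takes the upward
closure of the surviving $+1$'s. An upward closure is monotone whatever has been
deleted. So we may also delete every point whose status takes too long to compute,
and a matching algorithm that is fast \emph{on average} yields a hypothesis that is
fast \emph{everywhere}. This is why \cite{Gha22} is not needed.

We build the matching greedily. Each round picks a random set of coordinates and
handles at once all pairs that differ in exactly that set. The list of these sets
is short enough to store, so no pseudorandom generator is needed either.

\subsection{Other related work}

The closest relative of our learning step is the work of Lange, Marcussen and
Vasilyan on Lipschitz functions in Gaussian space \cite{LMV26b}; see also
\cite{LMV26a}. They run polynomial regression under a convex constraint on the
gradient, and exhibit a feasible polynomial by smoothing and truncating.
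Lemma~\ref{lem:approx} is an analogue for monotonicity on the cube, and its
polynomial is the one used in \cite{FKV20}. Rounding at a random threshold is from
\cite{KKMS08}. Lemma~\ref{lem:sgd} is the standard analysis of gradient descent
\cite{Zin03}.

The link between violation graphs and distance to monotonicity is classical
\cite{FLN02}. Correction by deleting one maximal matching and extending from the
remaining points is described in Goldreich's commentary \cite{Gol} on \cite{LRV22},
and is used for Lipschitz functions in \cite{LLRV23}.

Recursive simulation of random greedy algorithms is due to Nguyen and Onak
\cite{NO08}, and Yoshida, Yamamoto and Ito \cite{YYI09} proved that its average
cost is polynomial in the degree. Our potential function, and the idea of giving up
on expensive points, are adapted from Dalirrooyfard, Makarychev and Mitrovi\'c
\cite{DMM24,DMM26}. Those analyses assume a uniformly random order, so we give a
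proof for our correlated one.

\section{Preliminaries}

\subsection{The cube $\bits^n$}

We order $\bits^n$ coordinatewise by $\preceq$. The point $x^{\oplus S}$ is $x$ with
the coordinates in $S$ flipped, and $x^{\oplus i}=x^{\oplus\{i\}}$. Norms and inner
products refer to the uniform measure. We write $a_+=\max(a,0)$ and set
$\sign(0)=1$. Every $p:\bits^n\to\mathbb R$ has an expansion
$p=\sum_S\hat p(S)\chi_S$ in the orthonormal basis $\chi_S(x)=\prod_{i\in S}x_i$.

Throughout the paper,
\[
d=\Big\lceil\frac{\sqrt n}{\eps}\ln\frac{6n}{\eps}\Big\rceil,\qquad
\cS=\{S\subseteq[n]:|S|\le d\},\qquad D=|\cS|,\qquad
H=\Big\{x:\Big|\sum_i x_i\Big|\le d\Big\}.
\]
Since $n<D\le(n+1)^d$, we have $\poly(D/\eps)=2^{\tilde O(\sqrt n/\eps)}$. By
Chebyshev's inequality, the fraction of points outside $H$ is at most
$n/d^2\le\eps$. Two comparable points of $H$ differ in at most $d$ coordinates,
because their coordinate sums differ by at most $2d$.

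\subsection{Monotone functions}

A function $p$ is monotone if $x\preceq y$ implies $p(x)\le p(y)$. A pair $x\prec y$
with $p(x)>p(y)$ is \emph{violated}. For Boolean functions, let
$\dist(g,h)=\Pr_x[g(x)\ne h(x)]=\frac12\|g-h\|_1$, and let $\dist(h,\mono)$ be the
minimum of $\dist(g,h)$ over monotone Boolean $g$. The \emph{edge penalty} of a
real-valued $p$ is
\[
V(p)=\E_x\sum_{i:\,x_i=-1}\big(p(x)-p(x^{\oplus i})\big)_+ .
\]
We use two classical facts and include their proofs.

\begin{fact}[\cite{BT96}]\label{fact:influence}
If $m:\bits^n\to\bits$ is monotone, then $\sum_S|S|\,\hat m(S)^2\le\sqrt n$.
\end{fact}

\begin{proof}
The function $\sum_{S\ni i}\hat m(S)\chi_{S\setminus\{i\}}$ is half the change in $m$
when $x_i$ goes from $-1$ to $1$. It takes values in $\{0,1\}$, so its mean square
equals its mean: $\sum_{S\ni i}\hat m(S)^2=\hat m(\{i\})$. Sum over $i$. By
Cauchy--Schwarz and Parseval, $\sum_i\hat m(\{i\})\le\sqrt n$.
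\end{proof}

\begin{fact}[\cite{GGLRS00}]\label{fact:edges}
Every $h:\bits^n\to\bits$ satisfies $\dist(h,\mono)\le V(h)$.
\end{fact}

\begin{proof}
To \emph{sort direction $i$}, swap the two labels on each violated cube edge in that
direction. This does not increase the number of violated edges in any direction
$j\ne i$. Indeed, take a square spanned by directions $i$ and $j$, with $a$ labels
$+1$ on its side $x_j=-1$ and $b$ labels $+1$ on its side $x_j=1$. It has at least
$(a-b)_+$ violated $j$-edges before sorting, and exactly $(a-b)_+$ afterwards.

Sorting directions $1,\dots,n$ in turn therefore leaves no violated edge, so the
result is monotone. If $h$ has $N$ violated edges, there are at most $N$ swaps in
all. They change at most $2N=2^nV(h)$ labels.
\end{proof}

\section{Our algorithms}

The learner minimizes, over polynomials of degree at most $d$, the loss
\[
L(p)=\tfrac12\|f-p\|_1+2V(p).
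\]
It then rounds and corrects. The algorithm of Theorem~\ref{thm:main} runs
\textsc{Learner} $n+1$ times and keeps the hypothesis that does best on a fresh
sample. Set
\[
B=\lceil 13n^2D/\eps\rceil,\qquad T=\lceil D\ln(D/\eps)\rceil .
\]

\begin{algorithm}[H]
\caption{\textsc{Learner}}
\begin{algorithmic}[1]
\State $p_0\gets0$
\For{$k=0,\dots,B^2-1$}
  \State Draw a fresh example $(x,f(x))$.
  \State $s\gets\sign(p_k(x)-f(x))$ and
         $I\gets\{i: x_i=-1,\ p_k(x)>p_k(x^{\oplus i})\}$
  \State $v_k\gets\sum_{S\in\cS}\Big(\frac s2\chi_S(x)
         +2\sum_{i\in I}\big(\chi_S(x)-\chi_S(x^{\oplus i})\big)\Big)\chi_S$
  \State $p_{k+1}\gets p_k-v_k/B$
\EndFor
\State $p\gets p_k$ for a uniform $k\in\{0,\dots,B^2-1\}$
\State Draw a uniform $\theta\in(-1,1]$, and let $h$ denote $\sign(p-\theta)$.
\State Draw $\sigma=(S_1,\dots,S_T)$ uniformly from $\cS^T$.
\State \Return $(p,\theta,\sigma)$, representing
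       $g=\textsc{Corrector}_{h,\sigma}(\cdot)$
\end{algorithmic}
\end{algorithm}

The \emph{violation graph} of $h$ has vertex set $H$. Two points of $H$ are
adjacent, written $x\sim y$, if in one order or the other they form a violated pair
of $h$. Adjacency can be tested with two queries to $h$. The corrector accesses a
greedy matching in this graph through the subroutine \textsc{Unmatched}.

\begin{algorithm}[H]
\caption{$\textsc{Corrector}_{h,\sigma}(x)$}
\begin{algorithmic}[1]
\State \textbf{if} $\sum_ix_i>d$ \textbf{then return} $1$
\For{each $y\in H$ with $y\preceq x$ and $h(y)=1$}
  \State Run $\textsc{Unmatched}(y,T)$, abandoning it if it exceeds
         $(T+1)/\eps$ calls in total.
  \State \textbf{if} it returned true \textbf{then return} $1$
\EndFor
\State \Return $-1$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\textsc{Unmatched}(x,t)$, for $x\in H$ and $0\le t\le T$}
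\begin{algorithmic}[1]
\For{each $r=1,\dots,t$ such that $x\sim x^{\oplus S_r}$, in increasing order}
  \State \textbf{if} $\textsc{Unmatched}(x^{\oplus S_r},r-1)$
         \textbf{then return} false
\EndFor
\State \Return true
\end{algorithmic}
\end{algorithm}

\section{Analysis of the local corrector}\label{sec:corrector}

Fix any $h:\bits^n\to\bits$ and let $\sigma$ be uniform in $\cS^T$. Let $A_t$ be the
set of $x\in H$ for which $\textsc{Unmatched}(x,t)$, run to completion, returns true.
Let $Q_t(x)$ be the total number of calls in that run, counting the initial one.
Nothing is cached between calls, so $A_t$ and $Q_t$ depend only on $h$ and
$S_1,\dots,S_t$. The next two lemmas are proved in Section~\ref{sec:matching}.

\begin{lemma}[Correctness of the matching]\label{lem:matching}
The set $H\setminus A_T$ is the vertex set of a matching in the violation graph. With
probability at least $1-\eps$, the set $A_T$ contains no violated pair.
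\end{lemma}

\begin{lemma}[Average cost]\label{lem:cost}
$\E_\sigma\sum_{x\in H}Q_T(x)\le(T+1)2^n$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:corrector}]
Let $g_\sigma=\textsc{Corrector}_{h,\sigma}$ and
$R=\{y\in A_T:Q_T(y)\le(T+1)/\eps\}$. Then
\[
g_\sigma(x)=1\iff \sum_ix_i>d\ \text{ or some $y\in R$ has $y\preceq x$ and $h(y)=1$}.
\]
The condition on the right is preserved when $x$ increases, so $g_\sigma$ is
monotone. If $\sum_ix_i\le d$, each $y\in H$ below $x$ is one of the $D$ points
$x^{\oplus S}$ with $S\in\cS$. Each such $y$ costs at most $(T+1)/\eps$ calls, and
each call makes at most $T$ adjacency tests. The running time and seed length are
therefore $\poly(D/\eps)$.

Except with probability $\eps$, the set $R\subseteq A_T$ contains no violated pair.
In that case $g_\sigma(x)=h(x)$ for all $x\in R$: if $h(x)=1$ we can take $y=x$ above,
and if $h(x)=-1$ no suitable $y$ exists. The points outside $R$ are of three kinds.
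\begin{itemize}
\item Points outside $H$ form at most an $\eps$ fraction of the cube.
\item Points of $H\setminus A_T$ form at most a $2\dist(h,\mono)$ fraction. They split
into disjoint violated pairs, and a monotone function differs from $h$ on at least
one point of each pair.
\item Points with $Q_T(x)>(T+1)/\eps$ form an expected fraction at most $\eps$, by
Lemma~\ref{lem:cost} and Markov's inequality.
\end{itemize}
Adding these to the failure probability gives $2\dist(h,\mono)+3\eps$.
\end{proof}

\section{Analysis of the matching algorithm}\label{sec:matching}

We have $A_0=H$ and $Q_0\equiv1$. The run of $\textsc{Unmatched}(x,t+1)$ first repeats
the run of $\textsc{Unmatched}(x,t)$, and goes on to consider $r=t+1$ exactly when
$x\in A_t$. So $A_{t+1}\subseteq A_t$, and with $x'=x^{\oplus S_{t+1}}$,
\begin{align}
A_t\setminus A_{t+1}&=\{x\in A_t: x\sim x'\text{ and }x'\in A_t\},\label{eq:A}\\
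Q_{t+1}(x)-Q_t(x)&=
\begin{cases}Q_t(x')&\text{if }x\in A_t\text{ and }x\sim x',\\
0&\text{otherwise.}\end{cases}\label{eq:Q}
\end{align}
Every neighbor of $x$ equals $x^{\oplus S}$ for exactly one $S\in\cS$.

\begin{proof}[Proof of Lemma~\ref{lem:matching}]
The map $x\mapsto x'$ is an involution, so by \eqref{eq:A} each set
$A_t\setminus A_{t+1}$ splits into disjoint violated pairs. This proves the first
claim. Also by \eqref{eq:A}, a violated pair $\{x,x^{\oplus S}\}$ cannot lie in $A_T$
if $S$ occurs in $\sigma$. The probability that some $S\in\cS$ does not occur is at
most $D(1-1/D)^T\le\eps$.
\end{proof}

A point with many unmatched neighbors may be called often, but it also tends to be
matched soon, and then its cost stops growing. The next proof shows that the second
effect pays for the first.

\begin{proof}[Proof of Lemma~\ref{lem:cost}]
For $x\in H$, let $\deg_t(x)$ be the number of neighbors of $x$ in $A_t$, and let
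$W_t(x)=\sum_{y\sim x}Q_t(y)$. Define
\[
\Phi_t=\sum_{x\in A_t}W_t(x)=\sum_{y\in H}\deg_t(y)\,Q_t(y).
\]
Write $\E_t$ and $\Pr_t$ for expectation and probability given $S_1,\dots,S_t$. Each
neighbor of $x$ equals $x'$ with probability $1/D$. So for $x\in A_t$, equations
\eqref{eq:A} and \eqref{eq:Q} give
\begin{equation}\label{eq:rates}
\Pr\nolimits_t[x\notin A_{t+1}]=\frac{\deg_t(x)}D,\qquad
\E_t[Q_{t+1}(x)-Q_t(x)]=\frac{W_t(x)}D .
\end{equation}
In $\Phi_{t+1}$, write $Q_{t+1}=Q_t+(Q_{t+1}-Q_t)$. The increment is nonnegative and
vanishes outside $A_t$, and $\deg_{t+1}\le\deg_t$. Hence
\[
\Phi_{t+1}\le\sum_{x\in A_{t+1}}W_t(x)
+\sum_{x\in A_t}\deg_t(x)\big(Q_{t+1}(x)-Q_t(x)\big),
\]
and by \eqref{eq:rates},
\[
\E_t\Phi_{t+1}\le\sum_{x\in A_t}
\left[\Big(1-\frac{\deg_t(x)}D\Big)W_t(x)+\deg_t(x)\frac{W_t(x)}D\right]=\Phi_t .
\]
Thus $\E\Phi_t\le\Phi_0\le D2^n$ for all $t$. By \eqref{eq:rates} again, step $t+1$
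raises $\E\sum_xQ_t(x)$ by $\E\Phi_t/D\le2^n$. The sum starts at $|H|\le2^n$, and
there are $T$ steps.
\end{proof}

\section{Analysis of the agnostic learning algorithm}\label{sec:learning}

We show that some polynomial has small loss, that gradient descent competes with it,
and that rounding loses nothing.

\begin{lemma}[A polynomial of small loss]\label{lem:approx}
Some polynomial $q$ of degree at most $d$ has $\|q\|_2\le1$ and $L(q)\le\opt+\eps$.
\end{lemma}

\begin{proof}
Let $m$ be a monotone Boolean function with $\dist(f,m)=\opt$, and let
$\rho=1-\eps/\sqrt n$. Put $u(x)=\E m(z)$, where independently each $z_i$ is a copy
of $x_i$ with probability $\rho$ and a fresh uniform sign otherwise. Then
$\hat u(S)=\rho^{|S|}\hat m(S)$. For each outcome of the random choices the map
$x\mapsto z$ preserves order, so $u$ is monotone and $V(u)=0$. Since $|u|\le1$, we
have $|m-u|=m(m-u)$. By Fact~\ref{fact:influence},
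\[
\|m-u\|_1=\sum_S(1-\rho^{|S|})\,\hat m(S)^2\le(1-\rho)\sum_S|S|\,\hat m(S)^2\le\eps .
\]
Hence $L(u)\le\opt+\eps/2$.

Let $q=\sum_{S\in\cS}\hat u(S)\chi_S$. By Parseval, $\|q\|_2\le1$ and
$\|q-u\|_1\le\|q-u\|_2\le\rho^d\le\eps/(6n)$. Each point lies on $n$ cube edges, so
$V(q)\le V(u)+n\|q-u\|_1$. Therefore
$L(q)\le L(u)+(\frac12+2n)\|q-u\|_1\le\opt+\eps$.
\end{proof}

\begin{lemma}[Gradient descent]\label{lem:sgd}
The polynomial $p$ chosen by \textsc{Learner} satisfies $\E L(p)\le L(q)+\eps$.
\end{lemma}

\begin{proof}
We have $L(w)=\E_x\ell_x(w)$, where
\[
\ell_x(w)=\tfrac12|w(x)-f(x)|+2\sum_{i:\,x_i=-1}\big(w(x)-w(x^{\oplus i})\big)_+ .
\]
Take $x$, $s$ and $I$ from iteration $k$. Every $w$ of degree at most $d$ satisfies
\[
\ell_x(w)\ge\tfrac s2\big(w(x)-f(x)\big)+2\sum_{i\in I}\big(w(x)-w(x^{\oplus i})\big)
=\langle v_k,w\rangle-\tfrac s2f(x),
\]
with equality for $w=p_k$. So $\langle v_k,p_k-q\rangle\ge\ell_x(p_k)-\ell_x(q)$. Each
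of the $D$ coefficients of $v_k$ has absolute value at most $5n$. Expanding the
square gives
\[
\|p_{k+1}-q\|_2^2\le\|p_k-q\|_2^2-\frac2B\big(\ell_x(p_k)-\ell_x(q)\big)
+\frac{25n^2D}{B^2}.
\]
The example $x$ is independent of $p_k$, so taking expectations turns $\ell_x$ into
$L$. Summing over the $B^2$ iterations, and using $\|p_0-q\|_2\le1$, we get
\[
0\le1-2B\big(\E L(p)-L(q)\big)+25n^2D .
\]
Thus $\E L(p)-L(q)\le13n^2D/B\le\eps$.
\end{proof}

\begin{lemma}[Rounding]\label{lem:round}
For every $p$, the function $h=\sign(p-\theta)$ satisfies $\E_\theta L(h)\le L(p)$.
\end{lemma}

\begin{proof}
For all reals $a$ and $b$,
\[
\E_\theta\big(\sign(a-\theta)-\sign(b-\theta)\big)_+
=2\Pr[b<\theta\le a]\le(a-b)_+ .
\]
Apply this to each term of $L$, using $|a-b|=(a-b)_++(b-a)_+$ and
$\sign(f(x)-\theta)=f(x)$.
\end{proof}

\subsection{Finishing the proof of the main theorem (Theorem~\ref{thm:main})}

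\paragraph{Expected error.}
Let $g$ be the output of one run of \textsc{Learner}. The seed $\sigma$ is independent
of $h$, so
\begin{align*}
\E\dist(f,g)
&\le\E\big[\dist(f,h)+2\dist(h,\mono)\big]+3\eps&&\text{(Theorem~\ref{thm:corrector})}\\
&\le\E L(h)+3\eps&&\text{(Fact~\ref{fact:edges})}\\
&\le\E L(p)+3\eps&&\text{(Lemma~\ref{lem:round})}\\
&\le\opt+5\eps&&\text{(Lemmas~\ref{lem:approx} and~\ref{lem:sgd}).}
\end{align*}

\paragraph{Success probability.}
Since $g$ is always monotone, $\dist(f,g)-\opt$ is nonnegative. By Markov's inequality
it is at most $10\eps$ with probability at least $1/2$. So, except with probability
$2^{-n-1}$, one of $n+1$ independent runs has error at most $\opt+10\eps$.

Estimate the errors of all $n+1$ hypotheses on $\lceil2n/\eps^2\rceil$ fresh examples.
By Hoeffding's inequality, all estimates are accurate to within $\eps$, except with
probability $2(n+1)e^{-4n}\le2^{-n-1}$. If neither failure occurs, the smallest
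estimate lies in $[\opt-\eps,\opt+11\eps]$, and the hypothesis attaining it has error
at most $\opt+12\eps$. Adding $\eps$ to this estimate gives the number required by
Corollary~\ref{cor:dist}.

\paragraph{Running time.}
The coefficients of each $p_k$ are integer multiples of $1/(2B)$ of absolute value at
most $5nB$, so the descent runs in exact arithmetic in time $\poly(D/\eps)$. The
values of $p$ are also multiples of $1/(2B)$. Rounding $\theta$ up to such a multiple
does not change $h$, so $\theta$ can be drawn from $4B$ values.\footnote{Every random
choice is then uniform on a set of size $\poly(D/\eps)$. With fair coins only, all
choices in a run can be simulated to total variation distance $\eps$. This adds at
most $\eps$ to the expected error, and rescaling $\eps$ restores the stated constants.}
One query to $h$ takes time $\poly(D/\eps)$. By Theorem~\ref{thm:corrector},
$(p,\theta,\sigma)$ is therefore a succinct representation of $g$, and the whole
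algorithm runs in time $\poly(D/\eps)=2^{\tilde O(\sqrt n/\eps)}$. \qed

\appendix
\section{Randomized labels}\label{app:labels}

Suppose that the examples are independent pairs $(x,b)$, where $x$ is uniform and the
label $b\in\bits$ need not be determined by $x$. Replace $f(x)$ by $b$, $\|f-p\|_1$ by
$\E|b-p(x)|$, and $\dist(f,g)$ by $\Pr[g(x)\ne b]$, including in the definition of
$\opt$. Sections~\ref{sec:corrector} and~\ref{sec:matching} do not involve the labels.
Section~\ref{sec:learning} uses them only through the triangle inequality, the
independence of the examples, and the fact that they are $\pm1$. So
Theorem~\ref{thm:main} and Corollary~\ref{cor:dist} hold in this setting with the same
proof.

\end{document}
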